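\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.5pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openprob}{Open Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\wcl}[1]{\overline{#1}^{\,*}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

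\begin{document}

\title{\sffamily On Line Segments in Subdifferential Domains:\\
A Dichotomy in Separable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Almost strict convexity is tested on the line segments in the domain of the subdifferential. We determine when such segments have to exist. Let $f$ be a proper, lsc, and convex function on a nonzero separable Banach space. Assume that its domain has dense affine hull and that $f$ is affine on no whole line. If the domain of $f^{**}$ has an interior point in the bidual, then every proper, lsc, and convex function with the same domain as $f$ is subdifferentiable on a translate of each sufficiently small compact set. Otherwise, a Baire generic lsc convex function at finite uniform distance from $f$ has a subdifferential domain that meets every line in a set of Hausdorff dimension zero. Among separable spaces, the reflexive ones are exactly those in which the first alternative requires $\dom f$ to have an interior point. On $\ell^2$ we construct an explicit function whose subdifferential domain is dense and affinely independent. It shows that a problem of Bauschke, Luo, and Wang on smooth conjugates has no answer in terms of convexity on the convex subsets of the subdifferential domain.
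\end{abstract}

\section{Introduction}

Throughout, $X\neq\{0\}$ is a real Banach space, $\HH$ is a real Hilbert space, and $\Gamma_0(X)$ is the class of proper, lsc, and convex functions on $X$. A function $f\in\Gamma_0(X)$ is called almost strictly convex when it is strictly convex on each line segment contained in $\dom\partial f$; see \cite{BBC,Rock70} for the closely related essential strict convexity. Bauschke, Luo, and Wang \cite{BLW} recently proved that in a Hilbert space this holds exactly when $\partial f$ is strictly monotone, and exactly when $\partial f^*$ is at most single-valued. Their results need no interior point of $\dom f$ or $\dom f^*$. They ask which stronger types of almost strict convexity correspond to a Fr\'echet differentiable conjugate, or to a conjugate with Lipschitz gradient.

Once interior points are given up, a more basic question arises: \emph{does $\dom\partial f$ contain any line segment at all?} In $\RR^n$ it contains the relative interior of $\dom f$; see \cite{Minty,MMW,Rock70}. In Banach spaces it is dense in $\dom f$ \cite{BR} and pathwise connected \cite{DV,Vesely}, and in Hilbert spaces it is virtually convex \cite{Rockvirtual}. None of these infinite-dimensional results produces a segment.

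Let $X$ be separable, and let $f\in\Gamma_0(X)$ satisfy two nondegeneracy assumptions:
\begin{itemize}
\item[(A1)] the affine hull of $\dom f$ is dense in $X$;
\item[(A2)] there is no whole line on which $f$ is finite and affine.
\end{itemize}
Write $\UU(f)$ for the complete metric space of functions in $\Gamma_0(X)$ at finite uniform distance from $f$. We compare five statements:
\begin{enumerate}
\item\label{p1} $\inte\dom f\neq\varnothing$.
\item\label{p2} $\inte\dom f^{**}\neq\varnothing$ in $X^{**}$.
\item\label{p3} For each $g\in\Gamma_0(X)$ with $\dom g=\dom f$, the set $\dom\partial g$ contains a translate of every sufficiently small compact set.
\item\label{p4} For each $g\in\Gamma_0(X)$ with $\dom g=\dom f$, the set $\dom\partial g$ contains a segment.
\item\label{p5} The functions $g\in\UU(f)$ for which $\dom\partial g$ contains a segment form a nonmeager set.
\end{enumerate}
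Our main result is that
\[
\text{\ref{p1}}\Rightarrow\text{\ref{p2}}\Leftrightarrow\text{\ref{p3}}\Leftrightarrow\text{\ref{p4}}\Leftrightarrow\text{\ref{p5}},
\]
and that \ref{p2}$\Rightarrow$\ref{p1} holds for all such $f$ if and only if $X$ is reflexive. When \ref{p2} fails, $\dom\partial g$ meets every line in a set of Hausdorff dimension zero for a generic $g\in\UU(f)$. Thus, in a separable Hilbert space and under (A1)--(A2), either $\dom f$ has an interior point or the definition of almost strict convexity is vacuous for most functions near $f$.

The closest earlier work that we know comes from Banach space geometry. Following Read \cite{Read} and Rmoutil \cite{Rmoutil}, Mart\'in \cite{Martin} constructed a space whose norm-attaining functionals contain no segment with linearly independent endpoints. This concerns the range of one particular subdifferential, and it depends on nonreflexivity. We know of no earlier nontrivial segment-free subdifferential domain in a Hilbert space. Translates of compact sets inside closed \emph{convex} sets were studied by Matou\v skov\'a and Stegall \cite{MS}, and the role of interior points in the bidual appears in Ravasini \cite{Ravasini}. The implication \ref{p2}$\Rightarrow$\ref{p3} carries this property over to the nonconvex set $\dom\partial g$.

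Sections~\ref{s:thick} and~\ref{s:thin} prove the two halves of the dichotomy. Section~\ref{s:dichotomy} combines them and treats reflexivity and duality. Section~\ref{s:independent} obtains affinely independent subdifferential domains in Hilbert space. Section~\ref{s:open} returns to the question from \cite{BLW}.

\subsection{Thick sets, thin sets, and typical functions}

Segments always have distinct endpoints.

\begin{definition}
A set $E\subseteq X$ is \emph{thick} if, for some $r>0$, it contains a translate of every compact subset of the closed ball of radius $r$ about $0$. It is \emph{thin} if its intersection with every line is empty or has Hausdorff dimension zero.
\end{definition}

A thick set contains segments in all directions, whereas a thin set contains none.

\begin{definition}
For $f\in\Gamma_0(X)$, let $\UU(f)$ consist of all $g\in\Gamma_0(X)$ such that $\dom g=\dom f$ and $g-f$ is bounded on $\dom f$. Put $d(g,h):=\sup_{\dom f}|g-h|$. A property holds for a \emph{typical} $g\in\UU(f)$ if it holds on a dense $G_\delta$ subset of $\UU(f)$.
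\end{definition}

Uniform limits preserve convexity and lower semicontinuity, so $\UU(f)$ is complete. Conjugation preserves uniform distances. Hence $\dom g^*=\dom f^*$ and $\dom g^{**}=\dom f^{**}$ for $g\in\UU(f)$.

\subsection{Notation and standard facts}

We regard $X$ as a subspace of $X^{**}$, and $f^{**}$ is always defined on $X^{**}$. Interiors refer to the norm topology. The closed unit ball of $X$ is $\BB$, the weak* closure of $C\subseteq X$ in $X^{**}$ is $\wcl C$, and the length of an interval $I$ is $|I|$.

\begin{fact}[See \cite{BR,Zalinescu}]\label{f:basic}
Let $f\in\Gamma_0(X)$.
\begin{enumerate}
\item\label{f:epi} $f^{**}$ extends $f$, and its epigraph is the weak* closure of the epigraph of $f$.
\item\label{f:lip} $f$ is locally Lipschitz on $\inte\dom f$.
\item\label{f:slope} $f$ has a subgradient of norm at most $L$ at $x\in\dom f$ if and only if $f(y)\geq f(x)-L\|y-x\|$ for all $y\in X$.
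\item\label{f:br} $\dom\partial f$ is dense in $\dom f$.
\end{enumerate}
\end{fact}

\section{Thick subdifferential domains}\label{s:thick}

The result of this section needs neither separability nor (A1)--(A2).

\begin{theorem}\label{t:thick}
For $f\in\Gamma_0(X)$, the following are equivalent:
\begin{enumerate}
\item\label{k1} $\inte\dom f^{**}\neq\varnothing$.
\item\label{k2} $\dom\partial f$ is thick.
\item\label{k3} $\dom f$ is thick.
\end{enumerate}
\end{theorem}

The idea is to move an interior point of $\dom f^{**}$ toward $X$, halving its distance at each step while keeping the slopes under control. Two lemmas prepare this.

\begin{lemma}\label{l:intersection}
Let $A_1,\dots,A_n\subseteq X$ be closed and convex, and let $z\in\bigcap_i\inte\wcl{A_i}$. Then $z$ lies in the weak* closure of $\bigcap_i A_i$.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the support function of $A_i$ on $X^*$. For some $\rho>0$ we have $\sigma_i(u)\geq\scal zu+\rho\|u\|$ for all $i$ and $u$. Thus
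\begin{equation}\label{e:decomp}
u=\sum_i u_i\quad\Rightarrow\quad\sum_i\sigma_i(u_i)\geq\scal zu+\rho\sum_i\|u_i\|.
\end{equation}
Let $\tau(u)$ be the infimum of $\sum_i\sigma_i(u_i)$ over all such decompositions. Then $\tau$ is sublinear, $\tau(0)=0$, and $\tau\geq\scal z\cdot$.

By \eqref{e:decomp}, the tuples $(u_i)$ with $\sum_i\sigma_i(u_i)\leq\alpha'$ and $\|\sum_i u_i\|\leq\beta$ form a bounded weak* closed set. Their sums therefore form a weak* compact set. Intersecting over $\alpha'>\alpha$ shows that $\{u\mid\tau(u)\leq\alpha,\ \|u\|\leq\beta\}$ is weak* compact. By the Krein--\v Smulian theorem, $\tau$ is weak* lsc. It is thus the support function of
\[
\{x\in X\mid\scal\cdot x\leq\tau\}=\bigcap_iA_i.
\]
Since $\scal z\cdot\leq\tau$, the separation theorem gives the conclusion.
\end{proof}

Write $F:=f^{**}$ and fix a nonempty compact set $K\subseteq X$. For $z\in X^{**}$ and $\rho,L>0$, call $(z,\rho,L)$ \emph{admissible} if
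\[
(\forall y\in K)(\forall b\in X^{**},\ \|b\|\leq\rho)\quad F(z+y+b)\leq F(z+y)+L\rho<+\infty.
\]
For each fixed $y$, this inequality and convexity give
\begin{equation}\label{e:calm}
\begin{aligned}
F(z+y+b)&\leq F(z+y)+L\|b\|&&\text{if }\|b\|\leq\rho,\\
F(z+y+b)&\geq F(z+y)-L\|b\|&&\text{for all }b\in X^{**}.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:halving}
Let $(z,\rho,L)$ be admissible, let $\beta>\dist(z,X)$, and let $L'>L$. Then there is an admissible triple $(z',\rho',L')$ with $\|z'-z\|\leq\beta$ and $\dist(z',X)<\beta/2$.
\end{lemma}

\begin{proof}
Take $\delta\in\left]0,\rho/2\right[$, a finite $\delta$-net $K_0\subseteq K$ of $K$, and $x_1\in X$ with $\|z-x_1\|<\beta$. Consider the closed convex sets
\[
x_1+\beta\BB\qquad\text{and}\qquad\{w\in X\mid f(w+y)\leq F(z+y)+\delta\}\quad(y\in K_0).
\]
The weak* closure of each is a norm neighborhood of $z$, by Goldstine's theorem, Fact~\ref{f:basic}\ref{f:epi}, and \eqref{e:calm}. Since $F$ is weak* lsc, Lemma~\ref{l:intersection} provides a point $w$ in all these sets such that $z':=(z+w)/2$ satisfies $F(z'+y)>F(z+y)-\delta$ for all $y\in K_0$. We have $\|z'-z\|\leq\beta$ and $\dist(z',X)=\dist(z,X)/2$.

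Put $L_1:=L+4\delta/\rho$. For $y\in K_0$ and $\|b\|\leq\rho/2$,
\[
F(z'+y+b)\leq\tfrac12F(z+y+2b)+\tfrac12f(w+y)\leq F(z+y)+\tfrac12(L\rho+\delta)\leq F(z'+y)+\tfrac12L_1\rho.
\]
In particular, these values are finite, and \eqref{e:calm} holds at $z'+y$ with radius $\rho/2$ and constant $L_1$.

Now let $y'\in K$, and choose $y\in K_0$ with $\|y-y'\|\leq\delta$. For $\|b\|\leq\rho':=\rho/2-\delta$ we obtain
\[
F(z'+y'+b)\leq F(z'+y)+\tfrac12L_1\rho\leq F(z'+y')+L_1(\rho/2+\delta).
\]
If $\delta$ is small enough, then $L_1(\rho/2+\delta)\leq L'\rho'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thick}]
``\ref{k1}$\Rightarrow$\ref{k2}'': By Fact~\ref{f:basic}\ref{f:lip}, there are $r,L>0$ and $z_0\in X^{**}$ such that $F$ is $L$-Lipschitz on the closed ball of radius $2r$ about $z_0$. Let $K\subseteq r\BB$ be nonempty and compact. Then $(z_0,r,L)$ is admissible.

Fix $\beta>\dist(z_0,X)$. Lemma~\ref{l:halving} yields admissible triples $(z_n,\rho_n,L_n)$ with
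\[
L_n<2L,\qquad\dist(z_n,X)<2^{-n}\beta,\qquad\|z_{n+1}-z_n\|\leq2^{-n}\beta.
\]
Hence $z_n\to x$ in norm for some $x\in X$. For $y\in K$ and $w\in X$, \eqref{e:calm} gives $f(w)\geq F(z_n+y)-2L\|w-z_n-y\|$. By lower semicontinuity,
\[
f(w)\geq f(x+y)-2L\|w-x-y\|.
\]
Taking $w\in\dom f$ shows that $x+y\in\dom f$. Fact~\ref{f:basic}\ref{f:slope} now gives $x+K\subseteq\dom\partial f$.

``\ref{k2}$\Rightarrow$\ref{k3}'': Use $\dom\partial f\subseteq\dom f$.

``\ref{k3}$\Rightarrow$\ref{k1}'': This compactness argument is in the spirit of \cite{MS,Ravasini}. Suppose that \ref{k1} fails, and let $r>0$. Put $C_n:=\{x\in n\BB\mid f(x)\leq n\}$ and $\eta_n:=r/(2n^2)$. The weak* compact convex set $\wcl{C_n}\subseteq\dom F$ has empty interior. By separation, each of its points $z$ admits a unit vector $u\in X^*$ with $\scal zu>\sup_{C_n}u-\eta_n$. By compactness, finitely many such vectors $u_i$ serve for all $z$.

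Choose $y_i\in2\eta_n\BB$ with $\scal{u_i}{y_i}\geq\eta_n$. No translate of the finite set $S_n$ consisting of $0$ and the $y_i$ lies in $C_n$. The closed convex hull $K$ of $\bigcup_n nS_n$ is a compact subset of $r\BB$.

Suppose that a translate of $K$ lies in $\dom f=\bigcup_nC_n$. By Baire's theorem, some $C_n$ contains a nonempty relatively open part of it. Hence $C_n$ contains a translate of $tK$ for some $t>0$. For $j\geq\max\{n,1/t\}$ we have $S_j\subseteq tK$ and $C_n\subseteq C_j$, a contradiction. So $\dom f$ is not thick.
\end{proof}

\begin{example}
The positive cone $c_0^+$ of $c_0$ has empty interior. It is thick, because compact subsets of $c_0$ are order bounded. Hence every $f\in\Gamma_0(c_0)$ with domain $c_0^+$ has a thick subdifferential domain.
\end{example}

\section{Thin subdifferential domains}\label{s:thin}

We turn to the other half of the dichotomy.

\begin{theorem}\label{t:thin}
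Let $X$ be separable, and let $f\in\Gamma_0(X)$ satisfy \textup{(A1)} and \textup{(A2)}. If $\inte\dom f^{**}=\varnothing$, then $\dom\partial g$ is thin for a typical $g\in\UU(f)$.
\end{theorem}

The proof uses a quantitative form of thinness that survives small perturbations. For $g\in\Gamma_0(X)$, $R>0$, and $\eta\geq0$, put
\[
D_{R,\eta}(g):=\{x\in R\BB\cap\dom g\mid(\forall y\in X)\ g(y)\geq g(x)-R\|y-x\|-\eta\}.
\]
These sets increase with $R$ and $\eta$. By Fact~\ref{f:basic}\ref{f:slope}, $\dom\partial g=\bigcup_{R=1}^\infty D_{R,0}(g)$.

\begin{definition}
Let $a\in X^*$ and $\gamma>0$. A set $E\subseteq X$ is \emph{$(a,\gamma)$-sparse} if, for every line $\ell$ on which $a$ is nonconstant, $a(E\cap\ell)$ can be covered by finitely many intervals $I_j$ with $\sum_j|I_j|^\gamma\leq1/2$.
\end{definition}

\begin{lemma}\label{l:perturb}
Let $g\in\Gamma_0(X)$ satisfy \textup{(A1)} and $\inte\dom g^{**}=\varnothing$. Let $v_0,v_1\in\dom g^*$ with $a:=v_1-v_0\neq0$. For all $R,\gamma>0$ and $\varepsilon\in\left]0,1\right[$, there are $h\in\UU(g)$ and $\eta>0$ such that $d(g,h)\leq\varepsilon$ and $D_{R,\eta}(h)$ is $(a,\gamma)$-sparse.
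\end{lemma}

\begin{proof}
Fix $x_0\in\dom g$. Enlarging $R$, we may assume that $\|x_0\|\leq R$. Set $M:=g(x_0)+2R^2+3$ and
\[
C_0:=\{x\in R\BB\mid g(x)\leq M\},\qquad C:=\{x\in(R+1)\BB\mid g(x)\leq M+2\}.
\]
Testing with $y=x_0$ shows that
\begin{equation}\label{e:local}
d(g,h)\leq1\text{ and }\eta\leq1\quad\Rightarrow\quad D_{R,\eta}(h)\subseteq C_0.
\end{equation}

We need a minorant of $g$ that is curved in the variable $\scal ax$. Put $J:=[-R\|a\|,R\|a\|]$ and $T:=R\|a\|+1$. Define a convex function on $\RR$ by
\[
\omega(r):=\begin{cases}0,&\text{if }r\leq-T;\\ (r+T)^2/(4T),&\text{if }|r|\leq T;\\ r,&\text{if }r\geq T.\end{cases}
\]
Since $\omega(r)\leq\max\{r,0\}+T$, both
\[
b_0:=\scal{v_0}\cdot-g^*(v_0)\qquad\text{and}\qquad p:=\scal{v_0}\cdot+\omega\circ a-T-\max\{g^*(v_0),g^*(v_1)\}
\]
are Lipschitz convex minorants of $g$. Choose $c\geq1$ such that $p$ is $c$-Lipschitz, $R\diam C\leq c$, and $|g|,|p|,|b_0|\leq c$ on $C$. Put
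\[
\theta:=\varepsilon/(100c).
\]
The construction of $h$ depends on the size of $C-C$.

\medskip
\noindent\emph{Case 1: the closure of $C-C$ contains $w\BB$ for some $w>0$.}

Here we mix $g$ with a maximum of finitely many steep minorants. Small slopes will be possible only where two of them nearly agree.

For $z\in\wcl C$, consider the concave function $\psi_z(u):=\scal zu-g^*(u)$ on $X^*$. It satisfies $\psi_z\leq c$ and $\psi_z(v_0)\geq-c$. We claim that $\{\psi_z>-c-1\}$ is unbounded. If it lay in the open ball of radius $\beta$ about $v_0$, concavity would give
\[
\psi_z(u)\leq\psi_z(v_0)-\|u-v_0\|/\beta\qquad\text{whenever }\|u-v_0\|\geq\beta.
\]
Then $\psi_z+\|\cdot\|/\beta$ would be bounded above. So $g^{**}$ would be finite on the ball of radius $1/\beta$ about $z$, contrary to the assumption.

Fix $L$ with $\theta(wL-6c)\geq3c+1$. By the claim and the weak* compactness of $\wcl C$, there are $u_1,\dots,u_N\in\dom g^*$ with $\|u_i\|\geq L$ such that the affine minorants $b_i:=\scal{u_i}\cdot-g^*(u_i)$ of $g$ satisfy $\max_{1\leq i\leq N}b_i>-c-1$ on $C$. Define
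\[
q_i:=b_i+\tfrac iN\,p+\big(1-\tfrac iN\big)b_0,\qquad q:=\max_{1\leq i\leq N}q_i,\qquad h:=\max\{(1-2\theta)g+\theta q,\ g-\varepsilon\}.
\]
Since $q\leq2g$, we have $h\in\UU(g)$ and $g-\varepsilon\leq h\leq g$. On $C$ we have $q\geq-3c$, so $h=(1-2\theta)g+\theta q$ there.

Let $0<\eta\leq1/2$ and $x\in D_{R,\eta}(h)\subseteq C_0$. Choose $i$ with $q_i(x)=q(x)$. On $C$, the function $b_i$ is at most $c$ and has oscillation at least $wL$. Hence some $y\in C$ has $b_i(y)\leq2c-wL$, and so $q_i(y)-q_i(x)\leq6c-wL$.

Put $x':=x+2\eta(y-x)\in C$. If $q(x')=q_i(x')$, then convexity gives
\[
h(x')-h(x)+R\|x'-x\|\leq2\eta\big(2c+\theta(6c-wL)+c\big)\leq-2\eta,
\]
which contradicts $x\in D_{R,\eta}(h)$. Thus, for some $j\neq i$, the function $q_i-q_j$ vanishes somewhere between $x$ and $x'$. The functions $q_i$ are Lipschitz, so there is a constant $\kappa$, independent of $\eta$, such that
\[
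D_{R,\eta}(h)\subseteq\bigcup_{i<j}\{x\in R\BB\mid|q_i(x)-q_j(x)|\leq\kappa\eta\}.
\]

Parametrize a line on which $a$ is nonconstant by $r=\scal ax$. Inside $R\BB$, the restriction of $q_i-q_j$ is a quadratic polynomial in $r$ with leading coefficient $(i-j)/(4TN)$. Where its modulus is at most $\kappa\eta$, the variable $r$ is within $\sqrt{4TN\kappa\eta}$ of the real part of a root. So the relevant values of $r$ are covered by at most $N^2$ intervals of length $2\sqrt{4TN\kappa\eta}$. These bounds do not depend on the line. Hence $D_{R,\eta}(h)$ is $(a,\gamma)$-sparse for small $\eta$.

\medskip
\noindent\emph{Case 2: the closure of $C-C$ contains no ball about $0$.}

Here we find a vector $e$ that is short in norm but long relative to $C$. Points of small slope nearly minimize the function in the direction $e$. We bend the set of these minimizers into a zigzag.

\smallskip
\noindent\emph{Step 1: choice of the data.}
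Choose $\rho>0$ with $2\rho^\gamma\leq1/6$, and put $\Lambda:=6c/(\rho\theta)$. Choose $m\in C^2(\RR)$, supported in $[-T,T]$ and with $|m|\leq\theta/2$, such that $J$ is a finite union of intervals of two kinds:
\begin{itemize}
\item intervals on which $m$ is affine with slope $\pm(\Lambda+1)$, say $N$ of them;
\item exceptional intervals $I$, with $\sum|I|^\gamma\leq1/6$.
\end{itemize}
To obtain $m$, round the corners of a zigzag function on very short intervals, and cut it off outside $J$. Next, choose $s\in\left]0,\theta/2\right]$ with $s\|m''\|_\infty\leq\theta/(2T)$. Then both functions $\theta p\pm s\,m\circ a$ are convex.

Finally, there is a vector $e$ such that
\begin{equation}\label{e:e}
e\in C-C,\qquad2e\notin C-C,\qquad\scal ae=0,\qquad(R+c)\|e\|\leq s/2.
\end{equation}
Indeed, the subspace $Y:=\bigcup_{n\geq1}n(C-C)$ contains $\dom g-x_0$, so it is dense by (A1). If no such $e$ existed, repeated doubling would show that $C-C$ contains a ball of $Y\cap\ker a$ about $0$. The symmetric convex set $C-C$ also contains a vector outside $\ker a$. It would therefore contain a ball of $Y$ about $0$, which is excluded in Case 2. Write $e=y_1-y_0$ with $y_0,y_1\in C$, and note that $3\|e\|\leq1$.

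\smallskip
\noindent\emph{Step 2: a height function in the direction $e$.}
Define
\begin{equation}\label{e:G}
G(x):=\min_{0\leq\lambda\leq\theta}\big(\max\{g(x+\lambda e),g(x-\lambda e)\}-50c\lambda\big).
\end{equation}
The last term rewards points that have room to move along $e$. The function $G$ is convex and lsc, and $g-\varepsilon/2\leq G\leq g$. If $x\in C_0$, then $x\pm2e$ lies in $(R+1)\BB$ but not in $C$. Therefore
\begin{equation}\label{e:growth}
(\forall x\in C_0)\quad G(x\pm2e)>G(x)+1.
\end{equation}
Apply this at $x_0$. We obtain continuous affine minorants $b_\pm$ of $G$ with $b_\pm(x_0\pm2e)>b_\pm(x_0)+1$. Hence $G(x+te)\geq\min\{b_+(x),b_-(x)\}+|t|/2$ for all $x$ and $t$. It follows that the minima
\[
\varphi_\pm(x):=\min_{t\in\RR}\big(G(x+te)\mp\theta t\big)
\]
are attained and define functions in $\Gamma_0(X)$, both with domain $Z:=\dom g+\RR e$. Moreover, $\varphi_\pm\leq G$. On $Z$, put
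\[
\varphi:=\frac{\varphi_++\varphi_-}2,\qquad\sigma:=\frac{\varphi_+-\varphi_-}{2\theta}.
\]
Then $\varphi(x+te)=\varphi(x)$ and $\sigma(x+te)=\sigma(x)+t$.

Let $x\in C_0$, and let $t_\pm$ attain the minima defining $\varphi_\pm(x)$. By \eqref{e:growth}, $|t_\pm|\leq2$. Using $t_+$ as a competitor for $\varphi_-(x)$, and $t_-$ for $\varphi_+(x)$, gives $t_-\leq-\sigma(x)\leq t_+$. Also,
\[
G(x+t_\pm e)=\varphi(x)\pm\theta\big(\sigma(x)+t_\pm\big)\leq\varphi(x)+4\theta.
\]
By convexity, the point $z:=x-\sigma(x)e$ obeys the same bound. Thus $g(z)\leq\varphi(x)+1\leq M+1$, so $z\in C$ and $-c-1\leq\varphi(x)\leq c$. We record that, for $x\in C_0$,
\begin{equation}\label{e:floor}
z\in C,\quad G(z)\leq\varphi(x)+4\theta,\quad|\sigma(x)|\leq2,\quad|\varphi(x)|\leq2c,\quad|\varphi_\pm(x)|\leq3c.
\end{equation}

\smallskip
\noindent\emph{Step 3: the perturbation.}
Let
\[
k:=(1-\theta)\varphi+\theta p+s\,|\sigma-m\circ a|\quad\text{on }Z,
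\]
and let $k:=+\infty$ elsewhere. With the positive numbers $\alpha_\pm:=(1-\theta)/2\pm s/(2\theta)$, we have
\[
k=\max\{\alpha_+\varphi_++\alpha_-\varphi_-+\theta p-s\,m\circ a,\ \ \alpha_-\varphi_++\alpha_+\varphi_-+\theta p+s\,m\circ a\}.
\]
Hence $k\in\Gamma_0(X)$ and $k\leq(1-\theta)G+\theta p+\theta\leq g+\theta$. Therefore
\[
h:=\max\{k,\ g-\varepsilon\}
\]
belongs to $\UU(g)$, and $d(g,h)\leq\varepsilon$. Since $|G|\leq2c$ on $C$ and $g-\varepsilon\leq G$, these formulas and \eqref{e:floor} give
\begin{equation}\label{e:hbounds}
h\leq G+4c\theta\ \text{ on }C,\qquad h\geq\varphi-3c\theta\ \text{ on }C_0.
\end{equation}

\smallskip
\noindent\emph{Step 4: if $0<\eta\leq\theta$ and $x\in D_{R,\eta}(h)$, then}
\begin{equation}\label{e:near}
\Delta:=|\sigma(x)-m(\scal ax)|\leq2\eta/s.
\end{equation}
By \eqref{e:local}, $x\in C_0$. Let $z:=x-\sigma(x)e$, and let $\lambda$ attain the minimum in \eqref{e:G} at $z$.

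Suppose first that $\lambda<\theta/2$. Then $G(z)\geq g(z)-25c\theta$. Put $z':=(1-2\theta)z+\theta(y_0+y_1)\in C$. The points $z'\pm\theta e$ are the two points $(1-2\theta)z+2\theta y_i$. So
\[
G(z')\leq g(z)+4c\theta-50c\theta\leq G(z)-21c\theta.
\]
By \eqref{e:floor} and \eqref{e:hbounds},
\[
h(z')\leq G(z)-17c\theta\leq\varphi(x)-13c\theta\leq h(x)-10c\theta.
\]
But $R\|z'-x\|+\eta\leq2c\theta+2R\|e\|+\theta\leq4c\theta$. This contradicts $x\in D_{R,\eta}(h)$.

Thus $\lambda\geq\theta/2$. The point $y:=z+m(\scal ax)e$ then lies between $z-\lambda e$ and $z+\lambda e$, and so
\[
g(y)\leq G(z)+\varepsilon/2\leq\varphi(x)+4\theta+\varepsilon/2.
\]
Also $\|y-x\|=\Delta\|e\|\leq3\|e\|$, so $y\in C$. Because $\scal ay=\scal ax$ and $\sigma(y)=m(\scal ay)$,
\[
k(y)=(1-\theta)\varphi(x)+\theta p(y)\geq\varphi(x)-3c\theta\geq g(y)-\varepsilon.
\]
Hence $h(y)=k(y)\leq k(x)-s\Delta+c\Delta\|e\|$. As $k(x)\leq h(x)$, we arrive at
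\[
-R\Delta\|e\|-\eta\leq h(y)-h(x)\leq-s\Delta+c\Delta\|e\|.
\]
Now \eqref{e:e} yields \eqref{e:near}.

\smallskip
\noindent\emph{Step 5: sparseness.}
Parametrize a line $\ell$ on which $a$ is nonconstant by $r=\scal ax$. On the interval $a(\ell\cap C_0)\subseteq J$, the functions $\varphi_\pm$ are convex and bounded in modulus by $3c$. Remove an interval of length $\rho$ at each end. On what remains, $\varphi_\pm$ are $6c/\rho$-Lipschitz, so $\sigma$ is $\Lambda$-Lipschitz.

If two remaining points $r,r'$ lie in the same one of the $N$ intervals of the first kind, then
\[
|(\sigma-m)(r)-(\sigma-m)(r')|\geq|r-r'|.
\]
By \eqref{e:near}, $a(\ell\cap D_{R,\eta}(h))$ is therefore covered by the two end intervals, the exceptional intervals, and $N$ intervals of length $4\eta/s$. Choose $\eta\in\left]0,\theta\right]$ with $N(4\eta/s)^\gamma\leq1/6$. Then $D_{R,\eta}(h)$ is $(a,\gamma)$-sparse.
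\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thin}]
The set $\dom f^*-\dom f^*$ separates the points of $X$. Otherwise, for some $\xi\neq0$, the number $\beta:=\scal v\xi$ would not depend on $v\in\dom f^*$. Then $f(x+t\xi)=f(x)+t\beta$ for all $x$ and $t$, contrary to (A2). Since $X\setminus\{0\}$ is Lindel\"of, some countable set $\mathcal A\subseteq(\dom f^*-\dom f^*)\setminus\{0\}$ also separates points.

For $a\in\mathcal A$ and positive integers $R,n$, put
\[
\mathcal O_{a,R,n}:=\{g\in\UU(f)\mid D_{R,\eta}(g)\text{ is $(a,1/n)$-sparse for some }\eta>0\}.
\]
If $d(g,h)<\eta/4$, then $D_{R,\eta/2}(h)\subseteq D_{R,\eta}(g)$. So $\mathcal O_{a,R,n}$ is open. It is dense by Lemma~\ref{l:perturb}. By Baire's theorem, a typical $g$ lies in all these sets.

Take such a $g$ and a line $\ell$, and choose $a\in\mathcal A$ nonconstant on $\ell$. Let $\alpha>0$. For every $n\geq1/\alpha$, the set $a(\ell\cap D_{R,0}(g))$ is covered by intervals $I_j$ with
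\[
\sum_j|I_j|^\alpha\leq\Big(\sum_j|I_j|^{1/n}\Big)^{n\alpha}\leq2^{-n\alpha}.
\]
Its $\alpha$-dimensional Hausdorff measure is thus zero. Taking the union over $R$ shows that $\dom\partial g$ is thin.
\end{proof}

\section{Reflexivity and duality}\label{s:dichotomy}

Theorems~\ref{t:thick} and~\ref{t:thin} together give our main result.

\begin{theorem}[Dichotomy]\label{t:main}
Let $X$ be separable, and let $f\in\Gamma_0(X)$ satisfy \textup{(A1)} and \textup{(A2)}. Exactly one of the following holds:
\begin{enumerate}
\item $\inte\dom f^{**}\neq\varnothing$, and $\dom\partial g$ is thick for every $g\in\Gamma_0(X)$ with $\dom g=\dom f$.
\item $\inte\dom f^{**}=\varnothing$, and $\dom\partial g$ is thin for a typical $g\in\UU(f)$.
\end{enumerate}
The first alternative holds whenever $\inte\dom f\neq\varnothing$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:thick}, $\inte\dom f^{**}\neq\varnothing$ exactly when $\dom f$ is thick, as it is when it has an interior point. In that case Theorem~\ref{t:thick} applies to every $g$ with the same domain. Otherwise, use Theorem~\ref{t:thin}.
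\end{proof}

\begin{remark}\label{r:assumptions}
One can arrange (A1) by a translation and a restriction to a closed subspace. By the Hahn--Banach theorem, the restriction does not change subdifferential domains. One can arrange (A2), without changing $\dom f$, by adding $\|\cdot\|^2$.

However, (A2) cannot be omitted from Theorem~\ref{t:thin}. If $f$ is finite and affine on a line with direction $\xi$, then $\scal\cdot\xi$ is constant on $\dom g^*=\dom f^*$ for every $g\in\UU(f)$. Consequently $\dom\partial g$ is a union of lines.
\end{remark}

The bidual in Theorem~\ref{t:main} is needed in every nonreflexive separable space. This rests on a result of Matou\v skov\'a and Stegall.

\begin{fact}[\cite{MS}]\label{f:MS}
Every separable nonreflexive Banach space contains a closed convex set with empty interior that contains a translate of every compact set.
\end{fact}

\begin{corollary}\label{c:reflexive}
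For a separable space $X$, the following are equivalent:
\begin{enumerate}
\item\label{r1} $X$ is reflexive.
\item\label{r2} Whenever $f\in\Gamma_0(X)$ and $\dom f$ has empty interior relative to its closed affine hull, there is $g\in\Gamma_0(X)$ such that $\dom g=\dom f$ and $\dom\partial g$ contains no segment.
\end{enumerate}
\end{corollary}

\begin{proof}
``\ref{r1}$\Rightarrow$\ref{r2}'': Make the reductions in Remark~\ref{r:assumptions}. The resulting subspace is nonzero and reflexive, so $f^{**}=f$ there, and Theorem~\ref{t:thin} applies.

``\ref{r2}$\Rightarrow$\ref{r1}'': If $X$ is not reflexive, let $f$ be the indicator function of the set in Fact~\ref{f:MS}. Its domain is thick, has affine hull $X$, and has empty interior. By Theorem~\ref{t:thick}, \ref{r2} fails.
\end{proof}

The domain and the range of a subdifferential can be thin at the same time.

\begin{corollary}\label{c:dual}
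Let $X$ be separable and reflexive, and let $f\in\Gamma_0(X)$. Suppose that both $\dom f$ and $\dom f^*$ have dense affine hull and empty interior. Then, for a typical $g\in\UU(f)$, both $\dom\partial g$ and $\ran\partial g$ are thin.
\end{corollary}

\begin{proof}
If $f$ were finite and affine on a line, $\dom f^*$ would lie in a closed hyperplane. So $f$ satisfies (A2), and likewise $f^*$ does. Conjugation is an isometry of $\UU(f)$ onto $\UU(f^*)$, and $\ran\partial g=\dom\partial g^*$. Apply Theorem~\ref{t:thin} to $f$ and to $f^*$.
\end{proof}

\begin{example}
Corollary~\ref{c:dual} applies to the entropy $f(x)=\int_0^1(x\ln x-x)$ on $L^2[0,1]$. Here $\dom f$ is the positive cone, and $\dom f^*=\{v\in L^2\mid e^v\in L^1\}$.
\end{example}

\section{Affinely independent subdifferential domains in $\HH$}\label{s:independent}

One may ask whether collinear triples can also be removed. In general they cannot.

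\begin{example}\label{e:cone}
Let $f$ be the indicator function of the positive cone $P$ of $\ell^2$. By Theorem~\ref{t:thin}, $\dom\partial g$ is thin for a typical $g\in\UU(f)$. Nevertheless, for every $g\in\UU(f)$, it contains a translate of every nonempty finite set $K$.

Indeed, $g$ is convex and bounded on $P$, so $g(x+u)\leq g(x)$ for $u\in P$. The function $S:=\sum_{y\in K}g(\cdot+y)$ belongs to $\Gamma_0(\ell^2)$. By Fact~\ref{f:basic}\ref{f:br}, it has a subgradient $v$ at some point $x$. For $y\in K$ and $u\in\ell^2$ with positive part $u^+$,
\[
g(x+y+u)-g(x+y)\geq g(x+y+u^+)-g(x+y)\geq S(x+u^+)-S(x)\geq-\|v\|\|u\|.
\]
Hence $x+K\subseteq\dom\partial g$.
\end{example}

Under a compactness assumption, all affine relations typically disappear. Recall that $f$ is supercoercive if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

\begin{theorem}\label{t:compact}
Let $f\in\Gamma_0(\HH)$ be supercoercive, with norm compact sublevel sets and infinite-dimensional domain. Then $\dom\partial g$ is affinely independent for a typical $g\in\UU(f)$.
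\end{theorem}

\begin{proof}
Put $E_R(g):=\partial g^*(R\BB)$. Suppose that $g_j\to g$ in $\UU(f)$ and $x_j\in E_R(g_j)$. By supercoercivity, the points $x_j$ stay in one sublevel set of $f$. By compactness and Fact~\ref{f:basic}\ref{f:slope}, a subsequence converges to a point of $E_R(g)$. Thus $E_R(g)$ is compact. Moreover, for positive integers $R,n$, the following property of $g$ is open: any $n$ points of $E_R(g)$ with mutual distances at least $1/R$ are affinely independent. It suffices to show that this property is dense.

Fix $g$ and $\varepsilon>0$. For $\|v\|\leq R+1$, the supremum defining $g^*(v)$ is attained in the compact set $E_{R+1}(g)$, on which $g$ is Lipschitz. So there is a polytope $Q\subseteq\dom g$ such that
\[
\sup_{x\in Q}\big(\scal vx-g(x)\big)\geq g^*(v)-\varepsilon\qquad(\|v\|\leq R+1).
\]
Let $V$ be the linear span of $Q$. Choose polynomials $m_1,\dots,m_N$ on $V$ that map $Q$ into $[0,1]$ and span the polynomials of degree less than $n$. Choose $z_0,\dots,z_N\in\dom g$ so that the vectors $e_j:=z_j-z_0$, $1\leq j\leq N$, are linearly independent modulo $V$. Fix $\Lambda>R\max_j\|e_j\|$.

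Given $\theta\in\left]0,1\right[$ and $\delta\in\left]0,1/N\right]$, define, for $x\in Q$ and $t\in[0,1/N]^N$,
\[
k\Big((1-\theta)x+\theta z_0+\theta\sum_jt_je_j\Big):=(1-\theta)g(x)+\theta\max_{0\leq j\leq N}g(z_j)+\theta\|x\|^2+\Lambda\sum_j|t_j-\delta m_j(x)|.
\]
Put $k:=+\infty$ elsewhere. The parametrization is injective, and $k\geq g$. Testing with $t_j=\delta m_j(x)$ shows that $k^*\geq g^*-2\varepsilon$ on $(R+1)\BB$ if $\theta$ is small, independently of $\delta$. Fix such a $\theta$. Then take $\delta$ so small that $\theta\|x\|^2+\Lambda\delta\sum_j\pm m_j(x)$ is convex on $Q$ for every choice of signs. Now $k\in\Gamma_0(\HH)$.

Define $h\in\Gamma_0(\HH)$ by $h^*:=\max\{k^*,g^*-2\varepsilon\}$. Then $g\leq h\leq g+2\varepsilon$. Also $h^*=k^*$ on $(R+1)\BB$, so $E_R(h)=E_R(k)$. By the choice of $\Lambda$, every point of $E_R(k)$ has $t_j=\delta m_j(x)$ for all $j$.

An affine relation among $n$ distinct points of $E_R(k)$ therefore gives distinct $x_1,\dots,x_n\in Q$ with $\sum_i\lambda_im_j(x_i)=0$ for all $j$. Polynomials of degree less than $n$ interpolate arbitrary values at $n$ points. Hence all $\lambda_i$ vanish.
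\end{proof}

Theorem~\ref{t:compact} covers the Dirichlet integral on $L^2[0,1]$ with domain $H^1_0$, whose own subdifferential domain is the linear space $H^2\cap H^1_0$.

Next we give an explicit function on $\ell^2$. Its use of a countable family of functionals, each repeated infinitely often, is modelled on Read's norm \cite{Read}. Consider all pairs $(a,b)$ in which $a$ is a finitely supported rational sequence and $b$ is a positive rational. List them as $(a_k,b_k)_{k\geq1}$, so that each pair occurs infinitely often and $a_k$ is supported in $\{1,\dots,2k-1\}$. Put
\[
m_k(x):=\frac{2^{-k-2}}{1+\|a_k\|}\max\{\scal{a_k}x-b_k,\,0\}
\]
and
\begin{equation}\label{e:explicit}
g(x):=\sum_{k\geq1}g_k(x),\qquad g_k(x):=\max\{x_{2k},\,2m_k(x)-x_{2k}\}=|x_{2k}-m_k(x)|+m_k(x).
\end{equation}

\begin{theorem}\label{t:explicit}
The function $g$ in \eqref{e:explicit} belongs to $\Gamma_0(\ell^2)$, and the following hold:
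\begin{enumerate}
\item\label{x1} $\dom\partial g=D:=\{x\in\ell^2\mid x_{2k}=m_k(x)\text{ for all large }k\}$.
\item\label{x2} $D$ is dense in $\ell^2$.
\item\label{x3} $0\in D$, and $D\setminus\{0\}$ is linearly independent.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $m_k$ is convex, nonnegative, and $2^{-k-2}$-Lipschitz. It vanishes at $0$ and depends only on $x_1,\dots,x_{2k-1}$. So each $g_k$ is convex, continuous, nonnegative, and zero at $0$. Hence $g\in\Gamma_0(\ell^2)$ and $0\in D$.

\ref{x1}: Let $v\in\partial g(x)$, and suppose that $x_{2k}\neq m_k(x)$. Move the coordinate $x_{2k}$ toward $m_k(x)$ by a small amount $t$. Then $g_k$ decreases by $t$, while the other terms change in total by at most $\sum_j2^{-j-1}t=t/2$. Thus $|v_{2k}|\geq1/2$, which is possible for only finitely many $k$.

Conversely, suppose that $x_{2k}=m_k(x)$ for $k>n$. Then $\sum_{k\leq n}g_k+\sum_{k>n}m_k$ is a Lipschitz convex minorant of $g$ that agrees with $g$ at $x$. So $\partial g(x)\neq\varnothing$.

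\ref{x2}: Let $y$ be supported in $\{1,\dots,2n\}$. Define $x$ by keeping the coordinates of $y$, except that $x_{2k}:=m_k(x)$ recursively for $k>n$. All truncations of $x$ have norm at most $\|y\|\prod_k(1+2^{-k-2})\leq2\|y\|$. Hence $x\in D$ and $\|x-y\|\leq2^{-n}\|y\|$, where $n$ can be arbitrarily large.

\ref{x3}: Suppose that $\sum_i\lambda_ix^i=0$ for finitely many distinct points $x^i\in D\setminus\{0\}$ and nonzero numbers $\lambda_i$. The large even coordinates give
\[
\sum_i\lambda_i\max\{\scal a{x^i}-b,\,0\}=0
\]
for every listed pair $(a,b)$. Choose $a$ so that the numbers $\scal a{x^i}$ are distinct and the largest is positive. Choose $b$ below the largest and above the others. Exactly one term of the sum is then nonzero, a contradiction.
\end{proof}

Thus the proximal mapping of $g$, whose range is $D$, has a dense and affinely independent range.

\section{Perspectives and open problems}\label{s:open}

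In \cite[Section~8]{BLW}, the authors ask for the types of almost strictly, or almost strongly, convex functions whose conjugate is Fr\'echet differentiable or has a locally or globally Lipschitz gradient. These properties express the stability of the minimizer of $f-\scal v\cdot$ under changes of the tilt $v$.

Conditions that compare a point of $\dom\partial f$ with points of the whole space are available; see \cite{AR,VHU}, and \cite{GR} for Lipschitz gradients in $\RR^n$. By analogy with almost strict convexity, one might expect a condition on the convex subsets of $\dom\partial f$. The next result rules this out.

\begin{theorem}\label{t:tilt}
There are $f_1,f_2,f_3,f_4\in\Gamma_0(\ell^2)$ with the same domain and the same affinely independent subdifferential domain, whose conjugates are finite and G\^ateaux differentiable on $\ell^2$, such that:
\begin{enumerate}
\item\label{o1} $f_1^*$ is not Fr\'echet differentiable at $0$.
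\item\label{o2} $f_2^*$ is Fr\'echet differentiable, but $\nabla f_2^*$ is not Lipschitz near $0$.
\item\label{o3} $\nabla f_3^*$ is locally Lipschitz, but not globally Lipschitz.
\item\label{o4} $\nabla f_4^*$ is globally Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ and $D$ be as in Theorem~\ref{t:explicit}. Put $f_i:=g+\psi_i$, where
\[
\psi_1:=\max\{\|\cdot\|-1,0\}^2,\quad\psi_2:=\|\cdot\|^4,\quad\psi_3:=(1+\|\cdot\|^2)^{3/4}-1,\quad\psi_4:=\tfrac12\|\cdot\|^2.
\]
Each $\psi_i$ is convex, differentiable, and supercoercive. By the sum rule, $\dom\partial f_i=D$. The conjugate $f_i^*$ is finite and Lipschitz on bounded sets. Each $\partial f_i^*(v)$ is a nonempty convex subset of $D$, hence a singleton. So $f_i^*$ is G\^ateaux differentiable. Since $f_i\geq0=f_i(0)$, we have $f_i^*(0)=0$ and $\nabla f_i^*(0)=0$.

Let $(e_j)$ be the standard basis. For $r\geq0$ we have $g(re_{2j+1})\leq2^{-j-1}r\to0$. Therefore
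\begin{equation}\label{e:lower}
(\forall t,r\geq0)\quad\sup_{\|v\|=t}f_i^*(v)\geq tr-\psi_i(re_1).
\end{equation}
On the other hand, if $x=\nabla f_i^*(v)$ and $x'=\nabla f_i^*(v')$, the monotonicity of $\partial g$ gives
\begin{equation}\label{e:mono}
\|v-v'\|\|x-x'\|\geq\scal{\nabla\psi_i(x)-\nabla\psi_i(x')}{x-x'}.
\end{equation}

\ref{o1}: For $r=1$, the right side of \eqref{e:lower} equals $t$, which is not $o(t)$.

\ref{o2}: The right side of \eqref{e:mono} is at least $\|x-x'\|^4$. So $\nabla f_2^*$ is H\"older continuous, and $f_2^*$ is Fr\'echet differentiable. For $r=(t/2)^{1/3}$, the right side of \eqref{e:lower} is $(t/2)^{4/3}$, which is not $O(t^2)$ as $t\downarrow0$.

\ref{o3}: We have $\nabla^2\psi_3(x)\geq\frac34(1+\|x\|^2)^{-1/4}\mathrm{Id}$, and $\nabla f_3^*$ is bounded on bounded sets. By \eqref{e:mono}, it is Lipschitz on bounded sets. Since $\psi_3(re_1)\leq r^{3/2}$, taking $r=t^2/4$ in \eqref{e:lower} gives the lower bound $t^3/8$. This is not $O(t^2)$ as $t\to\infty$.

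\ref{o4}: By \eqref{e:mono}, $\nabla f_4^*$ is nonexpansive.
\end{proof}

The nonempty convex subsets of the common subdifferential domain are singletons. On each of them, the four functions differ only by constants and are strongly convex with every modulus. Hence no convexity condition on these subsets can characterize any of the smoothness properties in question.

Separability was used in Theorem~\ref{t:thin} only to obtain the countable set $\mathcal A$. Also, Example~\ref{e:cone} and Theorem~\ref{t:compact} leave a gap between them. We do not know the answers to the following questions.

\begin{openprob}
Does Theorem~\ref{t:thin} hold without separability? For which $f\in\Gamma_0(\HH)$ does some $g\in\UU(f)$ have an affinely independent subdifferential domain?
\end{openprob}

\end{document}
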